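# CONVERGENCE OF TRIGONOMETRIC GREEDY APPROXIMATION. A SHORT PROOF OF THE KONYAGIN–TEMLYAKOV CRITERION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $2<p\le\infty$ and let $\{A_n\}$ be a nonincreasing sequence of nonnegative numbers. Konyagin and Temlyakov determined when the greedy trigonometric approximants converge in $L_p$ for every $f\in L_p$ (every continuous $f$ if $p=\infty$) whose $n$-th largest Fourier coefficient has modulus at most $A_n$ for all $n$. The condition is $A_n=o(n^{1/p-1})$ for $p<\infty$, and $\sum_{M<n\le e^M}A_n=o(1)$ for $p=\infty$. We give a short proof of both directions, in every dimension and for weak greedy approximants. Sufficiency follows from a truncation if $p<\infty$, and from estimating the $m$-th remainder in $L_{4m}$ if $p=\infty$. Necessity follows from the Rudin–Shapiro polynomials and from one polynomial with prescribed coefficients and random frequencies.

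## 1. Introduction

This paper concerns the summation of a Fourier series in the order of decreasing size of its terms. The torus $\mathbb T^d$ carries the normalized Lebesgue measure $\mu$, and $L_\infty(\mathbb T^d)$ stands for $C(\mathbb T^d)$. For $f\in L_1(\mathbb T^d)$ put $\hat f(k):=\int f(x)e^{-i(k,x)}d\mu$, and let $a_1(f)\ge a_2(f)\ge\dots$ be the decreasing rearrangement of the numbers $|\hat f(k)|$. Fix $t\in(0,1]$. Any set $\Lambda_m\subset\mathbb Z^d$ such that

$$|\Lambda_m|=m,\qquad \min_{k\in\Lambda_m}|\hat f(k)|\ge t\max_{k\notin\Lambda_m}|\hat f(k)| \tag{1.1}$$

gives a *weak greedy approximant*

$$G_m^t(f):=\sum_{k\in\Lambda_m}\hat f(k)e^{i(k,x)}.$$

For $t=1$ we write $G_m(f)$. All statements below hold for every choice of the sets $\Lambda_m$.

Greedy approximants converge in $L_2$, but they may diverge in $L_p$ for $p\ne2$ (see [T1], and [CF] for $p<2$). For $p>2$, Konyagin and Temlyakov [KT1] found all majorants of $a_n(f)$ that rule out divergence. Related Cauchy-type criteria were studied later in [KT2] and [Ko]; see also the survey [T2].

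The criterion of [KT1] consists of the following four statements. Throughout, $A_1\ge A_2\ge\dots\ge0$ and $d\ge1$.

**Theorem 1.** *Let $2<p<\infty$ and $A_n=o(n^{1/p-1})$. If $f\in L_p(\mathbb T^d)$ and $a_n(f)\le A_n$ for all $n$, then $\|f-G_m^t(f)\|_p\to0$ for every $t\in(0,1]$.*

**Theorem 2.** *Let $2<p\le\infty$ and $\limsup_{n\to\infty}n^{1-1/p}A_n>0$. Then $\{G_m(f)\}$ diverges in $L_p$ for some $f\in C(\mathbb T^d)$ with $a_n(f)\le A_n$ for all $n$.*

For the uniform norm the relevant condition is

$$\sum_{M<n\le e^M}A_n\to0\quad\text{as}\quad M\to\infty,\ M\in\mathbb N. \tag{$\mathcal A_\infty$}$$

**Theorem 3.** *Let $(\mathcal A_\infty)$ hold. If $f\in C(\mathbb T^d)$ and $a_n(f)\le A_n$ for all $n$, then $\|f-G_m^t(f)\|_\infty\to0$ for every $t\in(0,1]$.*

**Theorem 4.** *Let $(\mathcal A_\infty)$ fail. Then $\{G_m(f)\}$ diverges in the uniform norm for some $f\in C(\mathbb T^d)$ with $a_n(f)\le A_n$ for all $n$.*

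These correspond to Theorem 2, Proposition 3.2, Theorem 3 and Theorem 4 of [KT1], where the last three are stated for $d=1$. Our contribution is the proof. We compare it with that of [KT1], the only complete proof known to us.

- Theorem 1 is proved in [KT1] by the theorems of M. Riesz and Paley, a duality inequality, and a separate reduction to $t=1$. We split the integral of $|f-G_m^t(f)|^p$ according to the size of $|f|$ and use only Parseval's identity.
- Theorem 3 is proved there by de la Vallée Poussin sums, a decomposition of the tail at the index $e^{e^m}$, and simultaneous Diophantine approximation. We observe that it suffices to estimate the remainder in $L_{4m}$, where the Hausdorff–Young inequality applies directly.
- For Theorem 4, the coefficients in [KT1] are drawn at random. This requires control of their rearrangement and of a greedy sum, and a preliminary truncation and regularization of $\{A_n\}$. We take the coefficients to be exactly $\pm A_n$ and draw the frequencies at random, so none of these steps is needed.

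The individual tools are not new. The example for Theorem 2 is that of [T1] and [KT1]. The idea of balancing large positive coefficients against small negative ones in a random polynomial is from [KT1]. Lemma 3.1 is the classical power trick for Nikol'skii inequalities [NW], with the count of monomials used by Barvinok [B]. High moments are also used to control uniform norms in [KoT] and [MV]. The passage from such an inequality to (3.1) is an old argument of Jackson (see [G, §6.2]). Lemma 3.2 follows the method of Salem and Zygmund [SZ].

Besides the theorems of Parseval and Weierstrass, the proofs of Theorems 1–4 use two standard inequalities.

*The Hausdorff–Young inequality* [Z, Ch. XII, §2]. If $2\le s<\infty$, $q=s/(s-1)$ and $g\in L_1(\mathbb T^d)$, then $\|g\|_s^q\le\sum_k|\hat g(k)|^q$.

*Hoeffding's inequality* [H]. If $X_n$ are finitely many independent real random variables with $|X_n|\le b_n$ and $\sum b_n^2=1$, then $\mathbf P\{|\sum(X_n-\mathbf EX_n)|\ge y\}\le2e^{-y^2/2}$ for $y>0$.

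Section 2 contains the proofs of Theorems 1 and 2, and Section 3 those of Theorems 3 and 4. In Section 4 we recover the sufficient condition of [KT1] on the tails of the Fourier series.

## 2. The power majorant. Proof of Theorems 1 and 2

Write $r_m:=f-G_m^t(f)$ and suppose that $a_n(f)\le A_n$. By (1.1), every Fourier coefficient of $r_m$ has modulus at most $a_m(f)/t$. Also $a_n(r_m)\le a_n(f)$. Using the first bound for the $m$ largest coefficients of $r_m$ and the second for the others, we get

$$\sum_k|\hat r_m(k)|^q\le m(A_m/t)^q+\sum_{n>m}A_n^q,\qquad q\ge1. \tag{2.1}$$

*Proof of Theorem 1.* For a suitable constant $C>0$,

$$\|G_m^t(f)\|_\infty\le\sum_{n\le m}A_n\le Cm^{1/p}=:\lambda_m.$$

Hence $|r_m|\le2|f|$ where $|f|>\lambda_m$, and $|r_m|\le2\lambda_m$ elsewhere. It follows that

$$\|r_m\|_p^p\le2^p\int_{|f|>\lambda_m}|f|^p\,d\mu+(2\lambda_m)^{p-2}\|r_m\|_2^2.$$

The first term tends to zero because $f\in L_p$ and $\lambda_m\to\infty$. Since $p>2$, Parseval's identity and (2.1) give $\|r_m\|_2^2=o(m^{2/p-1})$. As $\lambda_m^{p-2}=O(m^{1-2/p})$, the second term also tends to zero. $\square$

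Both divergence theorems use the following routine gluing lemma. It suffices to prove them for $d=1$, since a univariate example can be regarded as a function of $x_1$ on $\mathbb T^d$.

**Lemma 2.1.** *Let $2<p\le\infty$ and $c>0$. Suppose that there are polynomials*

$$T(x)=\sum_{M<n\le N}c_ne^{ik_nx},\qquad k_n\ \text{distinct integers},$$

*with $M$ arbitrarily large and, at the same time, $\|T\|_\infty$ arbitrarily small, such that*

$$|c_{M+1}|\ge\dots\ge|c_N|>0,\qquad |c_n|\le A_n, \tag{2.2}$$

$$\Big\|\sum_{M<n\le R}c_ne^{ik_nx}\Big\|_p>c\quad\text{for some } R\in(M,N]. \tag{2.3}$$

*Then $\{G_m(f)\}$ diverges in $L_p$ for some $f\in C(\mathbb T)$ with $a_n(f)\le A_n$ for all $n$.*

*Proof.* Replacing $c_n$ by $\rho^nc_n$, with $\rho<1$ close to $1$, we may assume that the $|c_n|$ decrease strictly. We may also multiply $T$ by any $e^{iLx}$, $L\in\mathbb Z$.

Choose such polynomials $T_1,T_2,\dots$ successively, so that the indices $n$ and the frequencies of $T_{j+1}$ exceed those of $T_j$. Require also that $\|T_{j+1}\|_\infty$ be less than $2^{-j}$ and less than every $|c_n|$ occurring in $T_j$. Then $f:=\sum_jT_j$ is continuous.

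List the terms of all the $T_j$ in order of increasing $n$. Their moduli decrease strictly, because no coefficient of $T_{j+1}$ exceeds $\|T_{j+1}\|_\infty$ in modulus. So $G_m(f)$ is unique and equals the sum of the first $m$ terms. The term with index $n$ occupies a place $l\le n$ in the list, whence $a_l(f)=|c_n|\le A_n\le A_l$. Finally, the sum in (2.3) for $T_j$ has the form $G_{m'}(f)-G_m(f)$, where $m'>m\to\infty$ as $j\to\infty$. Thus $\{G_m(f)\}$ is not a Cauchy sequence. $\square$

*Proof of Theorem 2.* By monotonicity there is $b>0$ such that $A_{2M}\ge bM^{1/p-1}$ for infinitely many $M=2^j$. The Rudin–Shapiro polynomials are defined by

$$P_0=Q_0=1,\qquad P_{j+1}=P_j+e^{i2^jx}Q_j,\qquad Q_{j+1}=P_j-e^{i2^jx}Q_j.$$

By induction, $P_j=\sum_{k=0}^{M-1}\pm e^{ikx}$ and $|P_j|^2+|Q_j|^2=2M$.

Put $T:=\pm bM^{1/p-1}P_j$, choosing the sign so that at least half of the coefficients are positive. Index the terms by $M<n\le2M$, starting with the positive ones. Then (2.2) holds, and $\|T\|_\infty\le b\sqrt2\,M^{1/p-1/2}\to0$.

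Let $U$ be the sum of the terms with positive coefficients. For $|x|\le1/M$ and $0\le k<M$ we have $\cos kx>1/2$, so $|U(x)|\ge bM^{1/p}/4$. This interval has measure $1/(\pi M)$. Therefore $\|U\|_p\ge b\pi^{-1/p}/4>b/8$, and Lemma 2.1 applies. $\square$

## 3. The uniform norm. Proof of Theorems 3 and 4

We first show that the uniform norm of a sparse polynomial is controlled by one of its moments.

**Lemma 3.1.** *If a trigonometric polynomial $u$ on $\mathbb T^d$ has at most $s$ terms, $s\in\mathbb N$, then $\|u\|_\infty\le2\|u\|_{2s}$.*

*Proof.* There are $\binom{2s-1}{s}\le4^s$ monomials of degree $s$ in $s$ variables, so $u^s$ has at most $4^s$ terms. By the Cauchy–Schwarz inequality and Parseval's identity,

$$\|u\|_\infty^s=\|u^s\|_\infty\le2^s\|u^s\|_2=2^s\|u\|_{2s}^s.\qquad\square$$

*Proof of Theorem 3.* Let $P$ be any trigonometric polynomial with at most $m$ terms. Lemma 3.1 with $s=2m$, applied to $G_m^t(f)-P=(f-P)-r_m$, gives

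$$\|r_m\|_\infty\le\|f-P\|_\infty+2\|(f-P)-r_m\|_{4m}\le3\|f-P\|_\infty+2\|r_m\|_{4m}. \tag{3.1}$$

By the Weierstrass theorem we can choose $P$, depending on $m$, so that $\|f-P\|_\infty\to0$. It remains to prove that $\|r_m\|_{4m}\to0$.

Put

$$\varepsilon_m:=\sup_{M\ge m}\sum_{M<n\le e^M}A_n,$$

so that $\varepsilon_m\to0$. Since $e^x\ge2x$, we have $MA_{2M}\le\varepsilon_M$, and hence $A_n=o(1/n)$. Let $m$ be so large that $A_n\le t/n$ for all $n\ge m$. The Hausdorff–Young inequality and (2.1), with $q=1+1/(4m-1)$, yield

$$\|r_m\|_{4m}^q\le mA_m/t+\sum_{n>m}A_nn^{-1/(4m)}.$$

Split the last sum into the blocks $e^{(j-1)m}<n\le e^{jm}$, $j\ge1$. In the $j$-th block $n^{-1/(4m)}\le e^{-(j-1)/4}$. Moreover $n>jm$ there: for $j=1$ this is the range of summation, and for $j\ge2$ it follows from $e^{(j-1)m}\ge2(j-1)m$. So the $A_n$ in each block add up to at most $\varepsilon_m$, and

$$\|r_m\|_{4m}^q\le mA_m/t+\varepsilon_m\sum_{j\ge1}e^{-(j-1)/4}\to0.$$

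Since $1<q<2$, we conclude that $\|r_m\|_{4m}\to0$. $\square$

We turn to necessity. The next lemma says that any coefficients with small sum and small $\ell_2$-norm, relative to the logarithm of their number, can be placed so as to give a uniformly small polynomial.

**Lemma 3.2.** *For any real $c_1,\dots,c_K$, $K\ge2$, there are distinct integers $k_1,\dots,k_K$ such that*

$$\Big\|\sum_{n=1}^Kc_ne^{ik_nx}\Big\|_\infty\le\Big|\sum_{n=1}^Kc_n\Big|+9\Big(\log K\sum_{n=1}^Kc_n^2\Big)^{1/2}.$$

*Proof.* We may assume that $\sum c_n^2=1$. Choose the $k_n$ independently and uniformly from $\{1,\dots,K^2\}$, and put $T(x):=\sum c_ne^{ik_nx}$. The probability that two of the $k_n$ coincide is at most $\binom K2K^{-2}<1/2$.

The $k_n$ are identically distributed, so

$$|\mathbf ET(x)|=\Big|\sum c_n\Big|\,|\mathbf Ee^{ik_1x}|\le\Big|\sum c_n\Big|.$$

Hoeffding's inequality, applied to the real and imaginary parts, gives for each $x$

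$$\mathbf P\{|T(x)-\mathbf ET(x)|>5\sqrt{\log K}\}\le4K^{-25/4}\le4K^{-6}.$$

The probability that this event occurs at one of $K^3$ equally spaced points is at most $4K^{-3}\le1/2$. Hence there is a choice of distinct $k_n$ for which $|T|\le|\sum c_n|+5\sqrt{\log K}$ at all these points.

Every $x$ lies within $\pi K^{-3}$ of one of the points, and $\|T'\|_\infty\le K^2\sum|c_n|\le K^3$. Passing to an arbitrary $x$ therefore adds at most $\pi<4\sqrt{\log K}$. $\square$

*Proof of Theorem 4.* By Theorem 2 with $p=\infty$ we may assume that $A_n=o(1/n)$. Then

$$M\sum_{n>M}A_n^2\to0. \tag{3.2}$$

Since $(\mathcal A_\infty)$ fails, all $A_n$ are positive, and there is $c>0$ such that, for infinitely many $M\ge2$,

$$S:=\sum_{M<n\le N}A_n>2c,\qquad N:=[e^M].$$

Let $R$ be the least integer with $\sum_{M<n\le R}A_n\ge S/2$. Put $c_n:=A_n$ for $M<n\le R$ and $c_n:=-A_n$ for $R<n\le N$. Then (2.2) holds, and $0\le\sum c_n\le2A_R\le2A_M$.

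As $\log(N-M)\le M$, Lemma 3.2 provides distinct frequencies $k_n$ such that $T:=\sum c_ne^{ik_nx}$ satisfies

$$\|T\|_\infty\le2A_M+9\Big(M\sum_{n>M}A_n^2\Big)^{1/2}.$$

This tends to zero by (3.2). At $x=0$ the sum in (2.3) is at least $S/2>c$. Lemma 2.1 with $p=\infty$ completes the proof. $\square$

## 4. A condition on the tails of the Fourier series

For completeness we derive the other sufficient condition of [KT1] (Theorem 1 there). It is not needed for the criterion, and for $p=\infty$ the argument is essentially the original one. Write $|k|:=\max_j|k_j|$ and $p':=p/(p-1)$, with $p'=1$ for $p=\infty$.

**Proposition 4.1.** *Let $2<p\le\infty$, $p'<q<\infty$ and $f\in L_p(\mathbb T^d)$. If $\sum_{|k|>n}|\hat f(k)|^q=o(n^{d(1-q/p')})$, then $\|f-G_m^t(f)\|_p\to0$ for every $t\in(0,1]$.*

*Proof.* Put $J:=(2n+1)^d$. At least $J$ of the $2J$ largest coefficients have $|k|>n$, so $Ja_{2J}(f)^q=o(J^{1-q/p'})$. By monotonicity $a_m(f)=o(m^{-1/p'})$. For $p<\infty$ we apply Theorem 1 with $A_n=a_n(f)$.

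For $p=\infty$ take $n:=\lceil m^{1/d}\rceil$. The cubic de la Vallée Poussin sums $V_n(f)$ converge uniformly to $f$. Their multipliers lie in $[0,1]$, equal $1$ for $|k|\le n$, and vanish for $|k|>2n$. Treating $k\notin\Lambda_m$ by (1.1) and $k\in\Lambda_m$ by Hölder's inequality, we obtain

$$\|V_n(f)-G_m^t(f)\|_\infty\le(4n+1)^d\,\frac{a_m(f)}t+m^{1-1/q}\Big(\sum_{|k|>n}|\hat f(k)|^q\Big)^{1/q}=o(1).\qquad\square$$
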